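\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ss}{\mathcal S}
\newcommand{\Tt}{\mathcal T}
\newcommand{\Ee}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathsf T}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Lower bounds for noiseless stochastic gradient descent\\ via volume contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for one-pass stochastic gradient descent (SGD) with exact gradients, real-valued weights, and models of any size. The resource that we bound is the complexity term of deterministic PAC-Bayes, which measures how much training contracts volume in parameter space. Learning an $n$-bit parity in $K$ injective steps with batch size $b$ costs $\frac12(n-b-\log_2K)_+^2$ bits of contraction, up to $O(n\log n)$. The lower bound holds on individual runs and for every prior, and gradient steps attain it. More generally, a class is weakly learnable with polynomially many examples and bounded complexity if and only if its statistical query dimension is polynomial. For Gaussian single-index models of generative exponent $q$, the complexity is at least of order $(n^{q/2}/K)^{4/(q+2)}$.
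\end{abstract}

\section{Introduction}
Understanding what SGD cannot learn is a basic problem in the theory of deep learning. Most general answers go through statistical queries (SQ; \citealp{kearns}) and assume that the gradients are rounded or perturbed \citep{sss,as,akmss}. Some such assumption is needed: on a suitably designed network, exact SGD can simulate any efficient learning algorithm, including Gaussian elimination \citep{as}. Memory lower bounds \citep{raz,grt} do allow exact gradients, but they count bits, and say nothing once the model is large or its weights are real numbers. A lower bound for exact SGD on arbitrary models has to charge some other resource.

A candidate comes from the study of generalisation. \citet{clerico} observed that a deterministic optimiser transports the density $\rho_0$ of its random initialisation in a computable way. They deduced a PAC-Bayes bound for SGD whose complexity term is
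\begin{equation}\label{eq:intro}
B=\log\frac{\rho_0(h_0)}{\rho_0(h_K)}-\sum_{k=1}^K\log\det\big(\mathrm{Id}-\eta_k\nabla^2\Cc_{s_k}(h_{k-1})\big)\,,
\end{equation}
where $h_k$ are the iterates and $\Cc_{s_k}$ the batch objectives. This quantity is read off a single run, and can stay finite as the width of the model diverges. It is natural to ask how small it can be on a run that learns. Counting shows that $n$ bits are needed to identify one of $2^n$ targets, in line with the principle of \citet{landauer}. However, this argument does not distinguish easy problems from hard ones.

Here, we show that $B$ does distinguish them. On a problem of SQ dimension $N$, a one-pass method with far fewer than $N$ examples pays about $\frac12\log_2^2N$ bits (Theorem~\ref{thm:main}). The reason is that a step which barely disturbs the law of the parameters acts like a statistical query. Progress has to come from steps that record a large part of an example, and an injective update can only make room for such a record by contracting volume. For parities we determine the trade-off between contraction, number of steps and batch size, including the leading constant (Corollary~\ref{cor:parity} and Theorem~\ref{thm:upper}). We then characterise weak learnability at bounded complexity (Theorem~\ref{thm:sq}), and treat Gaussian single-index models up to their SQ threshold (Theorem~\ref{thm:index}).

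The lower bounds are unconditional, and put no restriction on the architecture, the number of parameters, or the precision. They require that the updates be injective, as in \citet{clerico}, and that each example be used once. We show that the latter requirement cannot be removed.

\section{Notation and setting}\label{sec:setting}
A target $\theta$ is drawn from a law $\nu$ on a finite set. The examples are i.i.d.\ from a law $\mu_\theta$ on a standard Borel space $\Z$. We assume that $\mu_\theta$ has a density $\lambda_\theta\le e^R$, where $R>0$, with respect to a \emph{null} law $\mu_\circ$. In our applications, $\mu_\circ$ makes the label independent of the input. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu_\circ)$, and $\lambda_\theta(s)=\prod_{z\in s}\lambda_\theta(z)$ for a batch $s\in\Z^b$. A Borel set $\Ss_\theta\subseteq\R^d$ collects the parameters that count as a success for $\theta$.

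A \emph{one-pass scheme} draws $h_0$ from a density $\rho_0$ on $\R^d$, and sets
$$h_k=G_{k,s_k}(h_{k-1})\,,\qquad k=1,\dots,K\,,$$
where $s_k$ is a fresh batch of $b$ examples. It uses $m=Kb$ examples in total. Each $G_{k,s}$ is an injective $C^1$ map with invertible Jacobian, defined on an open set that may depend on $k$ and $s$, and everything is jointly measurable. Given a \emph{prior} density $\pi$, the complexity of a run is
\begin{equation}\label{eq:B}
B=\log\frac{\rho_0(h_0)}{\pi(h_K)}-\sum_{k=1}^K\log J_k\,,\qquad J_k=|\det\nabla G_{k,s_k}(h_{k-1})|\,.
\end{equation}
The scheme does not know $\theta$, but \emph{we allow the prior to depend on $\theta$}. A run that leaves the domain of an update is aborted and has $B=+\infty$. Events and expectations that involve $h_k$ are restricted to the runs for which $h_k$ is defined.

SGD is a one-pass scheme on any open sets where $\Cc_s$ is $C^2$ and $\eta_k\nabla\Cc_s$ is $\frac12$-Lipschitz, and $\pi=\rho_0$ gives \eqref{eq:intro}. Heavy-ball momentum with a random initial velocity is a one-pass scheme for every step size. Any further randomness that is independent of the target, the data and $h_0$ is handled by conditioning on it.

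We write $\Pp_\theta$ and $\Pp_\circ$ for the laws of the run when the examples follow $\mu_\theta$ and $\mu_\circ$, and $\rho_k^\theta$ and $\rho_k^\circ$ for the corresponding densities of $h_k$. Finally, $\Pp=\E_\nu\Pp_\theta$, and $\log$ is the natural logarithm.

\section{A quadratic law for volume contraction}\label{sec:main}
We call a problem \emph{$N$-hard} if, for all $\phi\in L^2(\mu_\circ)$ and $h\in\R^d$,
\begin{equation}\label{eq:hard}
\E_\nu\langle\phi,\lambda_\theta-1\rangle^2\le\frac{\|\phi\|_2^2}{N}\,,\qquad\quad\nu(\theta:h\in\Ss_\theta)\le\frac1N\,.
\end{equation}
The first condition is the usual near-orthogonality behind SQ lower bounds. The second says that guessing does not work.

\begin{theorem}\label{thm:main}
Consider an $N$-hard problem, any one-pass scheme, and any prior. For all $A\ge2\max(R,1)$ and $\delta\in(0,1)$,
$$\Pp\left(h_K\in\Ss_\theta\ \text{ and }\ B\le\frac{A^2}{2R}-2R-\log\frac{NK}{\delta}\right)\le\delta+\frac{70\,mA^2e^{A+Rb}}{RN}\,.$$
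\end{theorem}
One should take $A$ slightly below $\log(N/m)-Rb$. For parities, $\theta$ and $x$ are uniform on $\{0,1\}^n$ and $y=(-1)^{\theta\cdot x}$. The functions $\lambda_\theta-1=y(-1)^{\theta\cdot x}$ are orthonormal under the uniform law. We define success as a test error below $1/4$, which a classifier can achieve for at most one $\theta$. The problem is then $2^n$-hard, with $R=\log2$. Set
$$B_\star=\frac{\log2}{2}\,(n-b-\log_2K)_+^2\,.$$

\begin{corollary}\label{cor:parity}
There is an absolute constant $C$ such that, for every one-pass scheme for parities and every prior, with probability $1-O(1/n)$ the run either fails or has $B\ge B_\star-Cn\log n$.
\end{corollary}
To make this explicit, take SGD with $b=1$, $K=2^{o(n)}$ and $\rho_0=\N(0,\mathrm{Id})$. For a symmetric $H$ with $\|H\|\le\frac12$ we have $-\log\det(\mathrm{Id}-H)\le\frac32\|H\|_{\mathrm{TR}}$, where $\|\cdot\|_{\mathrm{TR}}$ is the trace norm \citep{clerico}. So, outside an event of vanishing probability, every successful run satisfies
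$$\|h_K\|^2-\|h_0\|^2+3\sum_{k=1}^K\eta_k\|\nabla^2\Cc_{s_k}(h_{k-1})\|_{\mathrm{TR}}\ge(\log2-o(1))\,n^2\,,$$
whatever the model and its size.

The next result shows that $B_\star$ is the exact cost, and that a second epoch removes it. Call a scheme a \emph{gradient scheme} if $\pi=\rho_0$ is a centred Gaussian and $G_{k,s}(h)=h-\nabla\Cc_{k,s}(h)$, for smooth objectives with $\|\nabla^2\Cc_{k,s}\|\le\frac12$ on all of $\R^d$.

\begin{theorem}\label{thm:upper}
Let $n$ be large enough.
\begin{enumerate}
\item[(i)] For all $b\ge1$ and $K\ge n^3$, there is a one-pass gradient scheme that, for every $\theta$, with probability $1-e^{-\Omega(n)}$ identifies $\theta$ and has $B\le B_\star+Cn\log n$.
\item[(ii)] With $b=1$ and two passes in the same order over $m>2n$ examples, a gradient scheme does the same with $B\le n\log2+C\log n$.
\end{enumerate}
\end{theorem}
Both statements and Corollary~\ref{cor:parity} are proved in Appendix~\ref{app:omitted}. The objectives in Theorem~\ref{thm:upper} are artificial and depend on $k$. Their purpose is to show that Theorem~\ref{thm:main} cannot be improved within its assumptions.

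\paragraph{Reduction to the null run}
The proof of Theorem~\ref{thm:main} follows the scheme backwards under $\Pp_\circ$. By the change of variables formula, the conditional density of $s_k$ given $h_k=h$, with respect to $\mu_\circ^b$, is
$$w_{k,h}(s)=\frac{1}{\rho_k^\circ(h)}\,\frac{\rho_{k-1}^\circ}{|\det\nabla G_{k,s}|}\big(G_{k,s}^{-1}h\big)\,,$$
read as zero when $h$ is not in the image of $G_{k,s}$. Given $h_k$ and $s_k$, the earlier part of the run has its conditional law given $h_{k-1}=G_{k,s_k}^{-1}h_k$. The number $\log w_{k,h_k}(s_k)$ measures how much the new state alone reveals about the last batch. These numbers telescope:
$$S_k:=\sum_{j=1}^k\log w_{j,h_j}(s_j)=\log\frac{\rho_0(h_0)}{\rho_k^\circ(h_k)}-\sum_{j=1}^k\log J_j\,.$$

\begin{lemma}\label{lem:reduce}
Let $\Lambda\ge0$, and let $M$ satisfy $\nu(\theta:h\in\Ss_\theta)\le1/M$ for all $h$. Set $\Tt_k=\{\rho_k^\theta>M\rho_k^\circ\}$ for $1\le k<K$, and $\Tt_K=\Ss_\theta$. Let $\tau$ be the first $k\ge1$ with $h_k\in\Tt_k$, and let $\Ee$ be the event that $\tau\le K$ and $S_j\le\Lambda$ for all $j<\tau$. Then $\sum_k\E_\nu\Pp_\circ(h_k\in\Tt_k)\le K/M$, and
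$$\Pp_\theta\big(h_K\in\Ss_\theta\,,\ B\le\Lambda-\log(MK/\delta)\big)\le\delta+\Pp_\theta(\Ee)\,.$$
\end{lemma}
\begin{proof}
Each term of the sum is at most $1/M$, by the definition of $\Tt_k$. Define $S_j^\theta$ like $S_j$, with $\rho_j^\theta$ in place of $\rho_j^\circ$. Then
$$e^{S_j^\theta-B}=\frac{\pi(h_K)}{\rho_j^\theta(h_j)}\prod_{k>j}J_k\,.$$
The batches after step $j$ are independent of $h_j$, and given them the map $h_j\mapsto h_K$ is injective. A change of variables yields $\E_\theta\,e^{S_j^\theta-B}\le1$. Hence, with probability at least $1-\delta$, we have $S_j^\theta\le B+\log(K/\delta)$ for all $j<K$. It remains to note that $S_0=0$, that $S_j\le S_j^\theta+\log M$ for $1\le j<\tau$, and that success implies $\tau\le K$.
\end{proof}

\paragraph{The effect of one example}
We will show that runs with $S_k\le u$ have a likelihood ratio of at most about $e^{I(u)}$, for a suitable function $I$. The next lemma propagates such a bound through one example. The part of $w$ below a level $e^v$ is treated as a statistical query. The part above may gain a factor $e^R$, but it spends at least $v$ of the budget.

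Let $w$ be a probability density with respect to $\mu_\circ$, and let $v>0$ and $\kappa\in(0,\frac16]$. With $D(t)=(t-1)^2/(t+1)$, define
\begin{equation}\label{eq:eps}
\begin{gathered}
\bar w=\min(w,e^v)\,,\qquad\bar D=\int D(\bar w)\,\dd\mu_\circ\,,\qquad\phi=\bar w-1-\kappa D(\bar w)\,,\\
\ee_v(\theta)=\frac{\langle\phi,\lambda_\theta-1\rangle^2}{4\kappa\bar D}\,,
\end{gathered}
\end{equation}
and $\ee_v=0$ if $\bar D=0$. Since $D(t)\le|t-1|$, we have
\begin{equation}\label{eq:phi}
\phi^2\le4(\bar w+1)D(\bar w)\,,\qquad\quad\|\phi\|_2^2\le8e^v\bar D\,.
\end{equation}

\begin{lemma}\label{lem:one}
Let $I:\R\to\R$ be $C^1$ with $3\kappa\le I'\le\frac12$, and set $F(u)=\int_0^\infty e^{I(u+t)-t}\,\dd t$. If $I(u)-I(u-v)\ge R$, then for every $\theta$
$$\int\lambda_\theta\,w\,F(u-\log w)\,\dd\mu_\circ\le F(u)+e^{I(u)}\ee_v(\theta)\,,$$
where the integrand is zero if $w=0$.
\end{lemma}
\begin{proof}
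Let $\Psi(t)=\bar t-\kappa D(\bar t)+e^{-R}(t-\bar t)$, where $\bar t=\min(t,e^v)$, so that $\Psi(1)=1$. We compare $\Psi'(t)$ with $g(t)=e^{I(u-\log t)-I(u)}$, using $D'(t)=1-4/(t+1)^2$.
\begin{itemize}
\item For $t<1$ we have $-D'(t)\le3(1-t)$, so $\Psi'(t)\le1+3\kappa\log(1/t)\le t^{-3\kappa}\le g(t)$.
\item For $1<t<e^v$ we have $D'(t)\le1-t^{-2}$, so $\Psi'(t)\ge1-\kappa+\kappa t^{-2}\ge t^{-2\kappa}\ge g(t)$.
\item For $t>e^v$ we have $\Psi'(t)=e^{-R}\ge g(t)$.
\end{itemize}
A substitution gives $wF(u-\log w)=\int_0^we^{I(u-\log t)}\dd t$. Therefore
$$wF(u-\log w)=F(u)+e^{I(u)}\int_1^wg(t)\,\dd t\le F(u)+e^{I(u)}\big(\Psi(w)-1\big)\,.$$
We multiply by $\lambda_\theta$ and integrate. As $\lambda_\theta e^{-R}\le1$ and $\int w\,\dd\mu_\circ=1$,
$$\int\lambda_\theta\big(\Psi(w)-1\big)\dd\mu_\circ\le\int(\lambda_\theta\phi+w-\bar w)\,\dd\mu_\circ=\langle\phi,\lambda_\theta-1\rangle-\kappa\bar D\le\ee_v(\theta)\,,$$
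which concludes the proof.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}}
We proceed in three steps: we choose $I$, pass from examples to batches, and run an induction over the iterations.

For the first step, set $\Lambda=A^2/(2R)-2R\ge0$ and $\kappa=R/(3A)$. Let $I(u)=A-\sqrt{A^2-2Ru}$ on $[0,\Lambda]$, and extend it along its tangents on both sides. Writing $\bar I$ for $I$ clipped to $[0,A-2R]$, we have
$$I'=\frac{R}{A-\bar I}\in\Big[3\kappa,\frac12\Big]\,,\qquad I(u)-\bar I(u)\le\frac{(u-\Lambda)_+}{2}\,,\qquad F(0)\ge1\,,\qquad F(\Lambda)=2e^{A-2R}\,.$$
Let $v(u)=\lceil A+R-\bar I(u)\rceil$, an integer in $[1,2A]$. Then $I(u)-I(u-v(u))\ge R$. Indeed, otherwise $\bar I>\bar I(u)-R$ on $[u-v(u),u]$, so that $I'>R/v(u)$ there, a contradiction. Moreover, $e^{I(u)}\le e^{A+R+1-v(u)}(1+e^{u-\Lambda})$. By Lemma~\ref{lem:one}, for all $u\in\R$,
\begin{equation}\label{eq:single}
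\int\lambda_\theta\,w\,F(u-\log w)\,\dd\mu_\circ\le F(u)+(1+e^{u-\Lambda})\,\ee(\theta)\,,
\end{equation}
where $\ee=e^{A+R+1}\sum_{1\le v\le2A}e^{-v}\ee_v$ does not depend on $u$. From \eqref{eq:hard} and \eqref{eq:phi}, $\E_\nu\ee_v\le2e^v/(\kappa N)$. Thus $\E_\nu\ee\le33A^2e^{A+R}/(RN)$, for every density $w$.

For the second step, let $w$ be a density on $\Z^b$, and let $W_i$ be its marginal on the first $i$ examples, with $W_0=1$. For $u\le\Lambda$, put
$$Y_i=\int\lambda_\theta(z_1)\cdots\lambda_\theta(z_i)\,W_i\,F(u-\log W_i)\,\dd\mu_\circ^i\,.$$
Apply \eqref{eq:single} to the conditional density $W_i/W_{i-1}$ of $z_i$, at the point $u-\log W_{i-1}$, and call $\ee^{(i)}$ the resulting error. This gives $Y_i\le Y_{i-1}+e^{R(b-1)}\int(W_{i-1}+1)\,\ee^{(i)}\,\dd\mu_\circ^{i-1}$. Summing over $i$, we find $\Gamma_w(\theta)\ge0$ such that, for all $u\le\Lambda$,
\begin{equation}\label{eq:batch}
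\int\lambda_\theta\,w\,F(u-\log w)\,\dd\mu_\circ^b\le F(u)+\Gamma_w(\theta)\,,\qquad\E_\nu\Gamma_w\le\frac{66\,bA^2e^{A+Rb}}{RN}\,.
\end{equation}

For the third step, fix $\theta$ and use Lemma~\ref{lem:reduce} with $M=N$. For $u\le\Lambda$, let $L_k(\cdot,u)$ be the density, with respect to $\rho_k^\circ$, of the measure
$$\Pp_\theta\Big(h_k\in\cdot\,,\ \tau>k\,,\ \max_{j\le k}S_j\le\Lambda\,,\ S_k\le u\Big)\,.$$
Then $L_0(h,u)=\one\{u\ge0\}$, and the backward description of $\Pp_\circ$ gives, with $w=w_{k,h}$,
$$L_k(h,u)=\one\{h\notin\Tt_k\}\int\lambda_\theta(s)\,w(s)\,L_{k-1}\big(G_{k,s}^{-1}h,\ \min(u-\log w(s),\Lambda)\big)\,\dd\mu_\circ^b(s)\,.$$
Define $e_0=0$ and
$$e_k(h)=\one\{h\notin\Tt_k\}\Big(\Gamma_{w_{k,h}}(\theta)+\E_\circ\big[\lambda_\theta(s_k)\,e_{k-1}(h_{k-1})\,\big|\,h_k=h\big]\Big)\,.$$
Since $F$ is increasing, \eqref{eq:batch} shows by induction that $L_k(h,u)\le F(u)+e_k(h)$ for all $u\le\Lambda$. With $r_k=\E_\circ[\lambda_\theta(s_k)e_{k-1}(h_{k-1})\one\{h_k\in\Tt_k\}]$, we obtain
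\begin{align*}
\Pp_\theta(\Ee,\ \tau=k)&=\E_\circ\big[L_{k-1}(h_{k-1},\Lambda)\,\lambda_\theta(s_k)\,\one\{h_k\in\Tt_k\}\big]\\
&\le F(\Lambda)\,e^{Rb}\,\Pp_\circ(h_k\in\Tt_k)+r_k\,.
\end{align*}
Under $\Pp_\circ$, the factor $\lambda_\theta(s_k)$ has mean one and is independent of $h_{k-1}$. Hence
$$\E_\circ e_k(h_k)+r_k\le\E_\circ e_{k-1}(h_{k-1})+\E_\circ\Gamma_{w_{k,h_k}}(\theta)\,,$$
and so $\sum_kr_k\le\sum_k\E_\circ\Gamma_{w_{k,h_k}}(\theta)$. Neither $\Pp_\circ$ nor $w_{k,h}$ depends on $\theta$, so we can average over $\nu$ using \eqref{eq:batch}:
$$\Pp(\Ee)\le\frac{2Ke^{A+Rb}}{N}+\frac{66\,mA^2e^{A+Rb}}{RN}\,.$$
As $A^2/R\ge4$, the statement follows from Lemma~\ref{lem:reduce}.\hfill$\blacksquare$

\section{Equivalence with statistical queries}\label{sec:sq}
Fix a law for the inputs and a class of $\{\pm1\}$-valued targets. Its SQ dimension is the largest $N$ such that $N$ of the targets have pairwise correlations at most $1/N$ in absolute value. It characterises, up to polynomials, the query complexity of weak SQ learning \citep{blum}. In this section $b=1$, and each $h$ defines a predictor with values in $[-1,1]$.

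\begin{theorem}\label{thm:sq}
Let the class have SQ dimension $N$.
\begin{enumerate}
\item[(i)] Suppose that for every target, with probability at least $1/2$, a one-pass scheme reaches correlation $\alpha>0$ with the target and has $B\le B_0$, where $B_0\ge1$. Then, for an absolute constant $C$,
$$N\le\alpha^{-2}K\exp\big(C\sqrt{B_0+\log K}\big)\,.$$
\item[(ii)] Conversely, for every target, with probability at least $3/4$, SGD on a linear objective reaches correlation $1/(4N)$ in $K=O(N^4)$ steps, and has $B\le1$ for a target-dependent prior.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:omitted}. For a sequence of classes indexed by $n$, with $K$ and $1/\alpha$ polynomial in $n$, three properties are therefore equivalent: polynomial SQ dimension, learnability with $B\le1$, and learnability with $B=O(\log^2n)$. In this sense, statistical queries describe exactly what one-pass training can weakly learn at negligible complexity.

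\section{Extension to Gaussian single-index models}\label{sec:index}
Let $\theta$ be uniform on $\{\pm n^{-1/2}\}^n$, with $n\ge2$, and let $x\sim\N(0,\mathrm{Id})$. The law of $y$ given $x$ is a fixed function of $\theta\cdot x$, and $\mu_\circ$ is the product of the two marginals. In terms of the orthonormal Hermite polynomials $H_j$, the model has \emph{generative exponent} at least $q\ge1$ if
$$\lambda_\theta(x,y)=1+\sum_{j\ge q}\zeta_j(y)\,H_j(\theta\cdot x)\,.$$
Efficient SQ algorithms then need of order $n^{q/2}$ examples \citep{damian}. Our assumption $\lambda_\theta\le e^R$ holds, for instance, whenever the label takes finitely many values. Each $h$ defines a unit vector $\hat\theta(h)$, and success means $|\hat\theta(h_K)\cdot\theta|\ge\alpha$.

Here \eqref{eq:hard} only holds with $N$ polynomial in $n$, so Theorem~\ref{thm:main} gives no more than order $\log^2n$. The true cost is much larger.

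\begin{theorem}\label{thm:index}
Fix $q$, $R$ and $\alpha,\delta\in(0,1)$. There are $c,C>0$, depending only on these, such that the following holds. If $b=1$ and $Q:=(n^{q/2}/K)^{2/(q+2)}\ge C\log n$, then every one-pass scheme and every prior satisfy
$$\Pp\big(|\hat\theta(h_K)\cdot\theta|\ge\alpha\ \text{ and }\ B\le c\,Q^2\big)\le\delta\,.$$
\end{theorem}
With $K=n^\beta$ examples and $\beta<q/2$, success requires $B\gtrsim n^{(2q-4\beta)/(q+2)}$. Any polynomial improvement on the SQ threshold thus has a polynomial price. For fixed $\beta$, the exponent tends to $2$ as $q$ grows, although the target has only $n$ bits.

The new obstacle is that a bound on the likelihood ratio no longer suffices, since a small amount of information about $\theta$ can be useful if it takes the form of a correlated direction. In Appendix~\ref{app:index} we show that the information gathered within the budget is never of this form. It is destroyed by adding noise to $\theta$, and so it cannot help low-degree statistics.

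\section{Comparison with the literature}
\subsection{Comparison with PAC-Bayesian and thermodynamic bounds}
For losses in $[0,1]$, the certificate of \citet{clerico} bounds the Bernoulli relative entropy between training and test error by $(B+O(\log(m/\delta)))/m$. The test error that it certifies is never below $1-e^{-B/m}$. By Corollary~\ref{cor:parity}, after one successful epoch on parities with $b=1$, it is asymptotically vacuous whenever $m=o(n^2)$. No choice of model, objective or distribution-dependent prior repairs this. After two epochs, it can be non-vacuous with $m=O(n)$. The construction behind this is the uncomputation of \citet{bennett}.

The telescoping identity for $S_k$ is a form of the relation between dissipation and non-predictive memory of \citet{still}. \citet{goldt} bound the information acquired by a learner by its entropy production. The counterpart of their inequality here is $\E[e^{-B}\one\{h_K\in\Ss_\theta\}]\le1/N$, which holds for target-independent priors by a change of variables. It gives a cost of $\log N$. Theorem~\ref{thm:main} squares it, and allows the prior to know the target.

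\subsection{Comparison with lower bounds for gradient methods}
The hardness results of \citet{sss}, \citet{as} and \citet{akmss} constrain the accuracy of the gradients or the information that an update can write. Analyses of exact SGD, such as \citet{benarous} and \citet{barzilai}, give stronger conclusions than ours in their settings, but rely on the structure of the model and on conditions on its gradients. To the best of our knowledge, no earlier bound beyond counting covers exact SGD on arbitrary real-valued models. Our bounds on $B$ are polynomial in $n$, and Theorem~\ref{thm:upper} shows that for parities this is unavoidable.

\subsection{Comparison with memory, communication and privacy}
\citet{raz} proved that learning parities requires $\Omega(n^2)$ bits of memory or exponentially many examples. This was extended to general classes \citep{grt} and, recently, to optimal noise dependence and to quantum memory \citep{lpn,quantum}. \citet{dudeja} give memory trade-offs for Gaussian problems. These results and ours are incomparable. A memory bound charges for all storage and lets the learner erase for free. The complexity $B$ charges for erasure, and leaves randomly initialised storage free. The contrast is clearest for finite state spaces, where our proof applies with the counting measure and $J_k=1$. A reversible machine with $c$ blank bits and any number of uniformly random bits has $B=c\log2$ under the uniform prior. To learn parities from $2^{o(n)}$ examples read one at a time, it needs $c\ge(\frac12-o(1))n^2$.

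Two ingredients of our proof have clear ancestors. Applying near-orthogonality to a posterior of bounded density is central in \citet{grt}. Looking at the last example through the current state, under null data, is the idea of the hybrid argument of \citet{cheu} for pan-private learning. There, no step may reveal much. Here some steps reveal everything, and the induction on the budget accounts for them. Finally, \citet{svw} relate SQ learning to the number of bits extracted from each example. That measure does not constrain exact SGD, since two consecutive iterates can determine the example.

\section{Conclusion}
The complexity term of deterministic PAC-Bayes is also a computational resource. It yields lower bounds for exact one-pass SGD that are independent of the size of the model, sharp for parities, and equivalent to SQ hardness for weak learning.

Several questions remain. We do not know the optimal exponent in Theorem~\ref{thm:index}. Non-injective updates, such as those of ReLU networks, erase information in a way that the Jacobian does not record, and are not covered. For several epochs the final value of $B$ can be small, so a lower bound would have to concern a different quantity, such as the peak contraction along the run.

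\appendix
\section{Omitted proofs of Sections \ref{sec:main} and \ref{sec:sq}}\label{app:omitted}

\begin{proof}[Proof of Corollary~\ref{cor:parity}]
Let $a=(n-b-\log_2K)\log2$ and $n\ge8$. If $a\le5\log n$, the claim follows from $\E\,e^{-B}\le1$, which is the case $j=0$ in the proof of Lemma~\ref{lem:reduce}. Otherwise $b$ and $\log_2K$ are at most $n$, and we apply Theorem~\ref{thm:main} with $A=a-4\log n$ and $\delta=1/n$. The threshold is $B_\star-O(n\log n)$, and the probability is at most $1/n+70\,bA^2/(Rn^4)=O(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{From integer programs to gradient steps.} Consider a finite program with $d=O(n)$ integer registers, initially zero. Each step performs, simultaneously for all $i$, an update $c_i\leftarrow c_i+f_i(c_1,\dots,c_{i-1})$. The bounded integer-valued functions $f_i$ may depend on the step and on the batch.

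Using bump functions, extend $f_i$ to a smooth function that is constant within $\ell_\infty$-distance $1/4$ of each integer point. Its derivatives of order $0$, $1$ and $2$ are bounded by some $M$, uniformly over steps and batches. Let $\chi(t)=L\chi_0(t/L)$, where $\chi_0$ is smooth, compactly supported, and equal to the identity on $[-1,1]$. Write $u_i=h_i/\sigma^i$ for the rescaled coordinates of $h$, and set
$$\Cc(h)=-\sum_{i=1}^d\sigma^{2i}\,\chi(u_i)\,f_i(u_1,\dots,u_{i-1})\,.$$
In the Hessian of the $i$-th summand, the entry $(i,i)$ is $O(M/L)$ and all the others are $O(\sigma LM)$, for $\sigma\le1\le L$. Taking $L$ large and then $\sigma$ small gives $\|\nabla^2\Cc\|\le\frac12$ everywhere. We also let $L-1$ exceed every value that a register can reach.

If $u$ is at $\ell_\infty$-distance less than $1/4$ from the register contents, then a gradient step adds exactly $f_i$ to $u_i$, and the Hessian vanishes. Let $\rho_0$ make the $u_i$ independent $\N(0,n^{-2})$. Except with probability $e^{-\Omega(n)}$, the gradient steps then execute the program with $J_k=1$.

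Suppose that register $i$ ends with an integer in $[0,2^{\ell_i})$, where $\ell_i\le n$ is known in advance. We halve its coordinate $\ell_i+\lceil\log_2n\rceil$ times, using the objective $h_i^2/4$. Done in parallel, this takes at most $2n$ steps, and the registers can still be read from the result. Each halving adds $\log2$ to $B$. Afterwards $|u_i|\le1/n$, so the coordinate contributes at most $\frac12$ to $\log(\rho_0(h_0)/\rho_0(h_K))$. Thus register $i$ costs at most $\ell_i\log2+O(\log n)$.

\emph{Proof of (i).} We read examples as linear equations over $\mathbb F_2$, and set $a=b+\lfloor\log_2(K/n^3)\rfloor$. Stage $j=1,\dots,n$ stores an equation of the form $\theta_j+\sum_{l\ge j+a}\gamma_l\theta_l=\gamma_0$, which takes $(n-j-a+1)_++1$ bits.

In stage $j$, reduce each example by the stored equations, so that its first $j-1$ coefficients vanish. The remaining coefficients are uniform. Call a batch a \emph{hit} if some linear combination of its reduced equations has the required form. The $2^b-1$ nontrivial combinations are uniform and pairwise independent, and the expected number of good ones is at least $2^{b-1-a}\ge n^3/(2K)$. By the second moment method, the probability $p_j$ of a hit is at least $n^3/(3K)$. It does not depend on the stored equations.

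Let the stage last $\lceil n/p_j\rceil$ steps. It then has between $1$ and $2n$ hits, except with probability $e^{-\Omega(n)}$. It uses two new registers. The first counts the hits. The second receives the code of a good equation when a hit occurs and the counter is zero. This is a program of the above form. It takes at most $3K/n+n\le K-2n$ steps, and we pad it with idle ones. Finally, $\sum_i\ell_i\le\frac12(n-a)_+^2+O(n\log n)$, which gives the claim.

\emph{Proof of (ii).} The first pass adds the codes of the first $2n$ examples to $2n$ registers. Its next step writes the solution of this linear system to a last register. The solution is unique with probability at least $1-2^{-n}$. The second pass subtracts the codes, while halving the last coordinate. The first $2n$ coordinates return to their initial values and contribute nothing to $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
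(i) Let $\nu$ be uniform on $N$ targets $f_\theta$ that witness the dimension, so that $\lambda_\theta-1=yf_\theta(x)$ and $R=\log2$. Their Gram matrix has norm at most $2$, whence $\E_\nu\langle\phi,\lambda_\theta-1\rangle^2\le2\|\phi\|_2^2/N$. By Markov's inequality, a predictor has correlation at least $\alpha$ with at most a fraction $2/(\alpha^2N)$ of them. The problem is thus $N'$-hard, with $N'=\alpha^2N/2$.

Let $A=\frac12\log(N'/K)$, which we may assume exceeds a large absolute constant. With $\delta=1/4$, the right-hand side in Theorem~\ref{thm:main} is below $1/2$. Hence
$$B_0>\frac{A^2}{2R}-2R-\log(4N'K)=\frac{A^2}{2R}-2A-2\log K-O(1)\,,$$
and so $A=O(\sqrt{B_0+\log K})$.

(ii) Let $g_1,\dots,g_d$ be a maximal family of targets with pairwise correlations at most $1/(N+1)$ in absolute value. Then $d\le N$. For any target, the vector $c=(\E[yg_i(x)])_i$ has $\|c\|_\infty\ge1/(2N)$, by maximality. Run SGD on $-y\sum_ih_ig_i(x)$ from $\N(0,\mathrm{Id})$, with step size $T/K$ and $T=40N^{3/2}$. Then $h_K=h_0+Tc+\xi$, where $\xi$ is independent of $h_0$ and $\E\|\xi\|^2\le T^2N/K$. For $\pi=\N(Tc,\mathrm{Id})$, we have $B=h_0\cdot\xi+\frac12\|\xi\|^2$.

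If $K$ is a large multiple of $T^2N$, then with probability at least $3/4$ we have $B\le1$, $\|\xi\|\le1$ and $\|h_0\|\le4\sqrt N$. In that case $\|h_K/T-c\|\le1/(8N)$. The coordinate of $h_K$ of largest modulus, with its sign, selects a predictor $\pm g_i$ of correlation at least $1/(4N)$.
\end{proof}

\section{The analysis for single-index models}\label{app:index}
Write $\theta=\sigma/\sqrt n$ with $\sigma\in\{\pm1\}^n$, and expand functions of $\theta$ as $g=\sum_{a\subseteq[n]}\hat g_a\prod_{i\in a}\sigma_i$. For $\xi>0$, the operator $\T_\xi$ multiplies $\hat g_a$ by $\xi^{|a|}$. We use two standard forms of hypercontractivity \citep[Chapters 9 and 11]{odonnell}. First, $\|g\|_4^2\le3^l\|g\|_2^2$ if $g$ has degree $l$. Second, for standard Gaussian $x$, $p\ge2$ and $(p-1)t^2\le1$, the polynomial $\sum_a\hat g_a\prod_{i\in a}(tx_i)$ has $L^p$ norm at most $\|g\|_2$.

\begin{lemma}\label{lem:level}
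Let $p\ge2$ be an even integer, $\omega\ge1$, and $\beta>0$, with $2p\omega^2\beta^2\le1$. Then, for every $g$ and $j$, the function $Y_j(x)=\E_\nu[\T_\omega g(\theta)\,H_j(\theta\cdot x)]$ satisfies
$$\|Y_j\|_p\le\sqrt{j!}\,(n\beta^2)^{-j/2}\,e^{pn\beta^4/2}\,\|g\|_2\,.$$
\end{lemma}
\begin{proof}
By the generating function of the Hermite polynomials, $(n\beta^2)^{j/2}Y_j/\sqrt{j!}$ is the part of Hermite degree $j$ of
\begin{align*}
Y(x)&=\E_\nu\big[\T_\omega g(\theta)\,e^{\beta\sigma\cdot x-n\beta^2/2}\big]\\
&=\Big(\prod_{i=1}^ne^{-\beta^2/2}\cosh(\beta x_i)\Big)\sum_a\hat g_a\prod_{i\in a}\omega\tanh(\beta x_i)\,.
\end{align*}
Both $\cosh(\beta x_i)$ and $\sinh(\beta x_i)$ have nonnegative Hermite coefficients, and their expansions converge in $L^p$. Products of Hermite polynomials have nonnegative Gaussian means. As $p$ is even, replacing each $\hat g_a$ by $|\hat g_a|$ can only increase $\|Y_j\|_p$. After this replacement, the norm of the part of degree $j$ is at most $\|Y\|_p$.

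Expand $\E Y^p$ in monomials of the $\tanh(\beta x_i)$. The coefficients are nonnegative, and odd powers have mean zero. Since $\cosh t\le e^{t^2/2}$, $|\tanh t|\le|t|$ and $p\beta^2\le\frac12$, for even $l$ we have
\begin{align*}
e^{-p\beta^2/2}\,\E\big[\cosh^p(\beta x_i)\tanh^l(\beta x_i)\big]&\le e^{-p\beta^2/2}(1-p\beta^2)^{-(l+1)/2}\,\E(\beta x_i)^l\\
&\le e^{p^2\beta^4/2}\,\E(\sqrt2\beta x_i)^l\,.
\end{align*}
Therefore $\|Y\|_p\le e^{pn\beta^4/2}\|\sum_a\hat g_a\prod_{i\in a}\sqrt2\omega\beta x_i\|_p\le e^{pn\beta^4/2}\|g\|_2$.
\end{proof}

The next lemma replaces the first condition in \eqref{eq:hard}. It bounds the error \eqref{eq:eps} under any bounded weight on the targets that becomes flat when noise is added.

\begin{lemma}\label{lem:weighted}
Let $v\ge\max(q,2)$, $r=200\sqrt{v/n}\le\frac14$ and $\xi^2=r/2$. For every function $L$ of $\theta$ with $0\le L\le e^{v+R}$, and every density $w$,
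$$\E_\nu[L\,\ee_v]\le C_0\,e^{2R}\,\frac{r^q}{\kappa}\,\big(1+\|\T_\xi L\|_2\big)\,,$$
where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Write $\langle\phi,\lambda_\theta-1\rangle=\sum_{j\ge q}X_j(\theta)$, with $X_j=\int\phi\,\zeta_j(y)H_j(\theta\cdot x)\,\dd\mu_\circ$. For fixed $y$, the function $\lambda_\theta$ has Gaussian mean one and lies in $[0,e^R]$, so $\sum_j\zeta_j(y)^2\le e^R$. Set $\|X\|_L^2=\E_\nu[LX^2]$ and $\omega=2\sqrt3/\xi$.

If $X$ is homogeneous of degree $l$, then $X^2$ has degree at most $2l$, and so
$$\|X\|_L^2\le\|\T_\xi L\|_2\,\|\T_{1/\xi}(X^2)\|_2\le\|\T_\xi L\|_2\,(3/\xi^2)^l\,\|X\|_2^2\,.$$
Summing over the homogeneous parts, every $X$ satisfies
\begin{equation}\label{eq:transfer}
\|X\|_L\le2\,\|\T_\xi L\|_2^{1/2}\,\|\T_\omega X\|_2\,.
\end{equation}

Consider first $q\le j\le v$. Take $p=2\lceil v/j\rceil\in[2v/j,4v/j]$ and $\beta^2=j/\sqrt{nv}$. Since $\omega^2=24/r$, we have $2p\omega^2\beta^2\le192/200$. Lemma~\ref{lem:level} gives $\|Y_j\|_p\le e^{2j}(v/n)^{j/4}\|g\|_2$. Let $p'$ be the conjugate exponent of $p$. By \eqref{eq:phi}, H\"older's inequality, and the bounds $\|\bar w+1\|_1\le2$ and $\|\bar w+1\|_\infty\le2e^v$,
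$$\|\phi\|_{p'}^2\le4\bar D\,\|\bar w+1\|_{p/(p-2)}\le8\bar D\,e^{2v/p}\le8\bar D\,e^j\,.$$
As $\E_\nu[g\,\T_\omega X_j]=\int\phi\,\zeta_jY_j\,\dd\mu_\circ$, duality and $e^5<200$ yield
$$\|\T_\omega X_j\|_2^2\le8e^R\bar D\,\big(e^5\sqrt{v/n}\big)^j\le8e^R\bar D\,r^j\,.$$
With \eqref{eq:transfer} and $r\le\frac14$, we get $\|\sum_{j\le v}X_j\|_L^2\le128\,e^R\bar D\,r^q\,\|\T_\xi L\|_2$.

For the remaining degrees, the functions $\sum_{j>v}\zeta_j(y)H_j(\theta\cdot x)$ have Gram kernel $\sum_{j>v}\E[\zeta_j^2]\,(\theta\cdot\theta')^j$, of modulus at most $e^R|\theta\cdot\theta'|^v$. By Khintchine's inequality, $\E_{\theta'}|\theta\cdot\theta'|^v\le(v/n)^{v/2}$ for every $\theta$. So the Gram operator on $L^2(\nu)$ has norm at most $e^R(v/n)^{v/2}$, and
$$\Big\|\sum_{j>v}X_j\Big\|_L^2\le e^{v+R}\cdot e^R(v/n)^{v/2}\cdot8e^v\bar D\le8e^{2R}\bar D\,r^v\le8e^{2R}\bar D\,r^q\,.$$
We combine the two parts and divide by $4\kappa\bar D$.
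\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Let $v=c_1Q$, and let $r$ and $\xi$ be as in Lemma~\ref{lem:weighted}. We will choose $c_1$ small and then $C$ large. Note that $Q\le n$, $K\le n^{q/2}$, and
\begin{equation}\label{eq:small}
Kvr^q=200^q\,c_1^{(q+2)/2}\,.
\end{equation}
We may therefore assume that
\begin{gather*}
r\le\tfrac14\,,\qquad v\ge\max(q,2,6R)\,,\qquad Ke^Rr^q\le\log2\,,\\
Ke^{R-v}\le\delta/4\,,\qquad2e^{-\alpha^2n/2}\le e^{-2v}\,.
\end{gather*}
By Hoeffding's inequality and the last condition, Lemma~\ref{lem:reduce} applies with $M=e^{2v}$. We take $\Lambda=v^2/R$, $\gamma=R/v$ and $\kappa=\gamma/3$.

\emph{The likelihood ratio is bounded.} Lemma~\ref{lem:one} with $I(u)=\gamma u$ gives $\int\lambda_\theta w^{1-\gamma}\dd\mu_\circ\le1+\ee_v(\theta)$. Let $\ee^{(k)}$ be $\ee_v(\theta)$ for the density $w_{k,h_k}$, a function of $(\theta,h_k)$, and set $Z_k=\prod_{j\le k}(1+\ee^{(j)})^{-1}$. Induction with the backward description of $\Pp_\circ$ shows that
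$$\E_\circ\Big[Z_k\,e^{-\gamma S_k}\prod_{j\le k}\lambda_\theta(s_j)\,\Big|\,h_k\Big]\le1\,.$$
Define
\begin{align*}
L_k(\theta,h)&=\E_\circ\Big[Z_k\,\one\big\{\max_{j\le k}S_j\le\Lambda\big\}\prod_{j\le k}\lambda_\theta(s_j)\,\Big|\,h_k=h\Big]\,,\\
\tilde L_k(\theta,h)&=\E_\circ\big[L_{k-1}(\theta,h_{k-1})\,\lambda_\theta(s_k)\,\big|\,h_k=h\big]\,,
\end{align*}
with $L_0=\tilde L_0=1$. Then $L_k\le e^{\gamma\Lambda}=e^v$ and $L_k\le\tilde L_k\le e^{v+R}$. On the event $\Ee$ we have $1\le Z_{\tau-1}+\sum_{k<\tau}Z_{k-1}\ee^{(k)}$, by telescoping. Hence
\begin{align}
\Pp(\Ee)&\le\sum_{k=1}^K\E_\circ\E_\nu\Big[\tilde L_k(\theta,h_k)\big(\one\{h_k\in\Tt_k\}+\ee^{(k)}\big)\Big]\notag\\
&\le Ke^{R-v}+\sum_{k=1}^K\E_\circ\E_\nu\big[\tilde L_k\,\ee^{(k)}\big]\,.\label{eq:lost}
\end{align}

\emph{The likelihood ratio is flattened by noise.} Let $V_k=\E_\circ\|\T_\xi\tilde L_k(\cdot,h_k)\|_2^2$. We have $\|\T_\xi g\|_2^2=\E[g(\theta)g(\theta')]$, where the pairs $(\sigma_i,\sigma_i')$ are independent, with uniform marginals and correlation $\xi^2=r/2$. By Jensen's inequality and the independence of $s_k$ and $h_{k-1}$,
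$$V_k\le\E_{\theta,\theta'}\Big[\langle\lambda_\theta,\lambda_{\theta'}\rangle\;\E_\circ\big[L_{k-1}(\theta,h_{k-1})\,L_{k-1}(\theta',h_{k-1})\big]\Big]\,.$$
Here $\langle\lambda_\theta,\lambda_{\theta'}\rangle\le\min(e^R,\,1+e^R|\theta\cdot\theta'|^q)$. By Hoeffding's inequality, $|\theta\cdot\theta'|>r$ has probability at most $2e^{-nr^2/8}\le2e^{-3v}$. On this event we use $L_{k-1}\le e^v$, and off it we use $0\le L_{k-1}\le\tilde L_{k-1}$. This gives
$$V_k\le(1+e^Rr^q)\,V_{k-1}+2e^{R-v}\,.$$
Since $V_0=1$, we get $V_k\le e^{Ke^Rr^q}(1+2Ke^{R-v})\le4$ for all $k\le K$.

\emph{Conclusion.} Apply Lemma~\ref{lem:weighted} for each value of $h_k$. By \eqref{eq:lost} and \eqref{eq:small},
$$\Pp(\Ee)\le\frac\delta4+\frac{9C_0e^{2R}}{R}\,Kvr^q\le\frac\delta2\,,$$
provided that $c_1$ is small enough. We now use Lemma~\ref{lem:reduce} with $\delta/2$ in place of $\delta$. Its threshold is $\Lambda-\log(2MK/\delta)\ge v^2/R-3v\ge v^2/(2R)$, which proves the theorem with $c=c_1^2/(2R)$.
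\end{proof}

\end{document}
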